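\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Mobile Energy Storage against Storage and Wires: The Value of Mobility under Time-Stationary Gaussian Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the stationary storage and wires needed to do the work of a mobile storage fleet. We use a lossless dispatch model with $n$ buses, a cyclic horizon of $T$ periods, quadratic generation costs, no generation limits, and perfect foresight. The size of a system is measured by its storage energy, its storage power, and its transport, which counts both existing lines and fleet mileage. For time-stationary Gaussian loads with arbitrary correlations, we prove that every system with mobile storage, under every relocation policy, can be replaced by stationary storage and controllable lines that are $O(\sqrt{\log N})$ times as large, where $N=nT$. The expected generation cost does not increase, and the probability of any overload is at most $1/N$. This order is optimal. If the new lines must obey Kirchhoff's voltage law and the road distances have doubling dimension $\nu$, a factor $O(\sqrt{(\nu+\log\log N)\log N})$ suffices, with a relative cost increase of at most $1/\ln N$. Some instances require $\Omega(\sqrt{\nu\log N})$. For non-Gaussian loads the factor can be linear in $n$, and we bound it under a moment condition.
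\end{abstract}

\section{Introduction}
A battery on a truck moves energy through time, as a stationary battery does, and through space, as a wire does. This makes mobile storage a candidate substitute for both investments. A fleet also has two advantages over fixed equipment. It can be sent wherever it is needed, so its capacity is shared among many locations. Its deliveries are also free of Kirchhoff's voltage law. A planner would like to know how much these advantages can be worth.

Agwan, Qin, Poolla and Varaiya \cite{agwan} raised this comparison and studied it at the margin. They showed that, along a directed flow path in a radial network, one move of a rapid mobile unit has the marginal value of the corresponding stationary storage plus wires. They also gave meshed examples in which this identity fails in either direction. Their comparison concerns an infinitesimal capacity, a given route and a single load profile. It leaves open how much fixed equipment is needed to match a whole fleet that affects prices and adapts its routes to the load.

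\subsection{Contribution and paper organization}
We answer this question for Gaussian loads that are stationary in time, using a cyclic version of the dispatch model in \cite{agwan}. No small storage assumption is made. The comparison is between whole systems: any lines that the fleet works alongside are counted in its size and are replaced with it.

Our main result is that ``mobile storage = storage + wire'' holds up to a factor $O(\sqrt{\log N})$ when line flows are controllable, where $N$ is the number of bus--period pairs (Theorem~\ref{th:ctrl}). This is the order of the peak-to-average ratio of a single Gaussian sequence. Thus no road network, correlation structure or relocation policy lets a fleet gain more, in order, than it can already gain between two buses.

We then require conventional AC lines and allow a small relative increase in generation cost. The factor grows by $O(\sqrt{\nu+\log\log N})$, where $\nu$ is the doubling dimension of the road distances (Theorem~\ref{th:ac}). The replacement is found by convex programming. Theorem~\ref{th:lower} shows that the first bound is sharp up to a constant, and that the second is sharp up to a constant when $\nu\ge\log\log N$. For buses in the plane, a gap of $\sqrt{\log\log N}$ remains. Theorem~\ref{th:moment} gives a weaker bound for non-Gaussian loads under a moment condition.

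Section~\ref{sec:model} sets up the model and Section~\ref{sec:repl} the replacement problem. Sections~\ref{sec:ctrl} and~\ref{sec:ac} treat controllable and AC wires. Section~\ref{sec:ill} gives examples and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\subsection{Related Literature}
The economics of mobile storage has been assessed in numerical case studies \cite{he,reddy}. For stationary storage, Bose and Bitar \cite{bose} characterize the marginal value under random demand, and \cite{zhang} studies how far storage can substitute for transmission. Kanoria et al.\ \cite{kanoria} analyze linear control of storage and lines on lattices under Gaussian supply, treating storage as an extra dimension of the network. Gaussian loads with affine dispatch rules are standard in chance-constrained power flow \cite{bienstock}, and the loop externality is discussed in \cite{wu}. In robust network design, logarithmic gaps are known between dynamic and oblivious routing \cite{goyal}, but there both alternatives buy fixed capacity. We know of no earlier bound of the present kind for capacity that moves.

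Our proofs borrow several ideas. Theorem~\ref{th:ctrl} rests on Beckner's inequality \cite{beckner}. Taking an imaginary part to preserve linear terms goes back to the complex Riesz products of Salem and Zygmund \cite{salem}. The fact that flows minimizing a sum of Euclidean norms are electrical appears in \cite[Theorem~3]{bonifaci}. Lipschitz truncation of a random potential is used for matching problems in \cite{ambrosio}. We carry it out with hub labels \cite{cohen} built from standard net hierarchies \cite{harpeled}. Nets of a high-dimensional sphere are used for lower bounds in \cite{jl}.

\section{Modelling Grid, Storage, and Loads}\label{sec:model}
\subsection{Notations}
There are $n\ge2$ buses, indexed by $[n]=\{1,\dots,n\}$, and $T\ge4$ periods, indexed cyclically by $\Z_T$. We set $N=nT$. For a random variable $Z$ we write $\|Z\|_q=(\E|Z|^q)^{1/q}$. The Euclidean norm is $|\cdot|$, and $C$ without a subscript denotes an absolute constant that may change between occurrences. Power is measured in energy per period.

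\subsection{Power network}
Bus $i$ has net load $d_i(t)$ and generation $g_i(t)\in\R$. As in \cite{agwan}, the generation cost $C_i$ is a strictly convex quadratic. We choose its constant term so that $C_i\ge0$ on $\R$.

Each pair $e=\{i,j\}$ has a line with rating $\bar f_e\ge0$, where a zero rating means that nothing is built. Its flow $f_{ij}(t)=-f_{ji}(t)$ is subject to
\begin{equation}\label{eq:line}
|f_{ij}(t)|\le\bar f_e .
\end{equation}
The lines are \emph{AC} if $f_{ij}(t)=b_{ij}(\theta_i(t)-\theta_j(t))$ for some angles $\theta_i(t)$ and some susceptances $b_{ij}=b_{ji}\ge0$ that depend on neither time nor load. This is the linearized power flow model of \cite{agwan}. The lines are \emph{controllable} if no such relation is imposed, as with HVDC links. The two notions agree on radial networks.

\subsection{Mobile and stationary storage}
Unit $k\in[K]$ is at bus $i_k(t)$ in period $t$, charges by $u_k(t)$, and ends the period with state of charge $s_k(t)$. The dynamics and the power balance are
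\begin{equation}\label{eq:bal}
s_k(t)=s_k(t-1)+u_k(t),\qquad
g_i(t)-d_i(t)-\sum_{k:\,i_k(t)=i}u_k(t)=\sum_{j\ne i}f_{ij}(t).
\end{equation}
The storage ratings are
\begin{equation}\label{eq:sto}
0\le s_k(t)\le\bar s_k,\qquad |u_k(t)|\le\bar u_k .
\end{equation}
A unit is \emph{stationary} if its bus depends on neither time nor load. The rapid model of \cite{agwan} is the case $\bar u_k=\bar s_k$. In the general model of \cite{agwan}, travel time tightens the power limit in \eqref{eq:sto}. Our upper bounds therefore apply to both kinds of unit.

\subsection{Transportation model}
The road distances $D_{ij}$ form a metric on $[n]$, and line $e=\{i,j\}$ has length $D_e=D_{ij}$. The \emph{doubling dimension} of $D$ is the least $\nu\ge1$ such that every ball is covered by at most $2^\nu$ balls of half the radius. It never exceeds $\log_2n$. It is $O(1)$ if the buses lie in the plane and road distances are within a constant factor of straight-line distances. The \emph{haulage} of the fleet is
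\[
Y=\frac1T\sum_{k,t}\bar s_k\,D_{i_k(t)\,i_k(t+1)} .
\]
For identical units it is proportional to the relocation cost in \cite{agwan}. It has the same physical units as line rating times line length.

\subsection{Load model}
The following assumption is in force throughout.
\begin{assumption}[Time-stationary load]\label{as:stat}
The load $\mathbf d=(d_i(t))$ is a square-integrable random vector whose law is invariant under the cyclic shift $t\mapsto t+1$.
\end{assumption}

We call the load \emph{Gaussian} if its entries are jointly Gaussian. Buses may have different means and variances, and the correlations across buses and time lags are unrestricted. Every operating decision is a measurable function of the whole vector $\mathbf d$. This matches the perfect foresight of the dispatch problem in \cite{agwan}.

\section{Replacing a Mobile Fleet}\label{sec:repl}
A \emph{mobile system} consists of lines, storage units, and a dispatch and relocation policy that satisfies \eqref{eq:line}--\eqref{eq:sto} almost surely. Its lines may be of either kind, and some of its units may be stationary. Its energy, power, transport and cost are
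\begin{equation}\label{eq:size}
S=\sum_k\bar s_k,\qquad U=\sum_k\bar u_k,\qquad
W=\sum_eD_e\bar f_e+\|Y\|_2,\qquad J=\E\sum_{i,t}C_i(g_i(t)).
\end{equation}
We assume $S,U,W>0$ and $J<\infty$.

\begin{definition}[Static replacement]
An \emph{$(\alpha,\varepsilon,\delta)$-replacement} of a mobile system consists of lines, stationary units and a dispatch policy such that:
\begin{enumerate}
\item its energy, power and transport are at most $\alpha S$, $\alpha U$ and $\alpha W$;
\item it satisfies \eqref{eq:bal} almost surely, and its cost is at most $(1+\varepsilon)J$;
\item with probability at least $1-\delta$, all of the ratings \eqref{eq:line} and \eqref{eq:sto} are respected in all periods.
\end{enumerate}
\end{definition}

\begin{remark}[Hard ratings]
On the exceptional event, the operator can idle all equipment and set $\mathbf g=\mathbf d$. The ratings then always hold, and by the Cauchy--Schwarz inequality the cost rises by at most $\sqrt\delta\,\|\sum_{i,t}C_i(d_i(t))\|_2$.
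\end{remark}

We first record what can be said with no information about the load. In a connected AC network, regard the susceptances as conductances. Let $\pi_e\le1$ be $b_e$ times the effective resistance between the ends of $e$. Foster's theorem \cite{foster} states that $\sum_e\pi_e=n-1$.

\begin{proposition}[Arbitrary loads]\label{pr:tree}
Suppose the lines of a mobile system form a connected AC network, and fix a bus $r$. Replace all units by one stationary unit at $r$ with ratings $S$ and $U$, and raise each $\bar f_e$ by $\pi_eU$ without changing $b_e$. Then the same generation remains feasible. Moreover, the marginal values of rapid mobile storage, stationary storage and wires in \cite{agwan} satisfy
\[
\mathsf{MV}^{\rm ms}_k\le\mathsf{MV}^{\rm ss}_r+\sum_e\pi_e\,\mathsf{MV}^{\rm w}_e ,
\]
where $\mathsf{MV}^{\rm w}_e$ is summed over both directions of line $e$.
\end{proposition}

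This replacement spends $n-1$ lines' worth of capacity on each truck. Example~1 below shows that growth linear in $n$ cannot be avoided for general loads.

To do better, we place both kinds of system on one time-extended graph. Over each pair $(i,t)$ it has a \emph{bus node} and a \emph{battery node}. Its edges fall into three classes:
\begin{itemize}
\item \emph{wire edges}, from the bus node $(i,t)$ to the bus node $(j,t)$ for $i<j$, with weight $w_e=D_{ij}/W$;
\item \emph{converter edges}, from the bus node $(i,t)$ to the battery node $(i,t)$, with weight $w_e=1/U$;
\item \emph{storage edges}, from the battery node $(i,t)$ to the battery node $(i,t+1)$, with weight $w_e=1/S$.
\end{itemize}
There are at most $N^2$ edges. A \emph{plan} is a pair $(\mathbf g,\mathbf f)$ of square-integrable functions of $\mathbf d$, where $\mathbf f$ is a signed flow on this graph. Its net outflow must be $g_i(t)-d_i(t)$ at each bus node and zero at each battery node. The cost $J(\mathbf g)$ of a plan is defined as in \eqref{eq:size}. Let $\mathcal A\subset L_2$ be the finite-dimensional space of affine functions of $\mathbf d$. A plan is \emph{affine} if all of its entries lie in $\mathcal A$.

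\begin{lemma}[From a fleet to a plan]\label{le:plan}
Every mobile system gives a plan $(\hat{\mathbf g},\hat{\mathbf f})$ of cost $J$ such that, for each edge class $\mathcal E$, each $q\ge2$ and $p=q/(q-1)$,
\begin{equation}\label{eq:foot}
\Big\|\sum_{e\in\mathcal E}w_e|\hat f_e|\Big\|_2\le T,\qquad
\sum_{e\in\mathcal E}w_e\|\hat f_e\|_p\le N^{2/q}\,T .
\end{equation}
\end{lemma}

\begin{lemma}[From a plan to fixed equipment]\label{le:build}
Let $q\ge2$ and $\delta\in(0,1)$, and let $(\mathbf g,\mathbf f)$ be a plan of cost at most $(1+\varepsilon)J$.
\begin{enumerate}
\item[(a)] If $\sum_{e\in\mathcal E}w_e\|f_e\|_q\le AT$ for each class, there is an $(\alpha,\varepsilon,\delta)$-replacement with controllable lines and $\alpha=2A(N^2/\delta)^{1/q}$.
\item[(b)] Suppose the plan is affine, $\sum_{e\in\mathcal E}w_e\|f_e\|_2\le AT$ for each class, and $\|Z\|_q\le\Lambda\|Z\|_2$ for all $Z\in\mathcal A$. Then there is an $(\alpha,\varepsilon,\delta)$-replacement with AC lines and $\alpha=2\Lambda A(N^2/\delta)^{1/q}$.
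\end{enumerate}
\end{lemma}

The two lemmas isolate the difficulty. For $q$ of order $\log N$, the norm $\|\cdot\|_p$ behaves like a mean and $\|\cdot\|_q$ like a peak. A fleet pays for the mean use of each edge, while fixed equipment pays for the peak. Since a fleet may use every edge rarely and heavily, copying its flows can be very expensive. We need different flows that serve the same load.

\section{Controllable Wires}\label{sec:ctrl}
\subsection{Replacement of mobile storage}
\begin{theorem}[Replacement with controllable lines]\label{th:ctrl}
Let the load be time-stationary and Gaussian, and let $\delta\in(0,1)$. Every mobile system has an $(\alpha,0,\delta)$-replacement with controllable lines, where
\[
\alpha=4\Big(1+\sqrt{2\ln(N^4/\delta)}\Big).
\]
\end{theorem}

The factor does not depend on the number of units, the road distances, the cost coefficients or the covariance of the load. In particular, the theorem applies to an optimally relocated fleet, without our having to solve the relocation problem.

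The proof applies one linear operator to every decision of the fleet. Write a function of the Gaussian load as $h=h_0+h_1+h_2+\cdots$, where $h_j$ is its component in the Hermite polynomials of degree $j$. We use
\begin{equation}\label{eq:Q}
Qh=h_0+h_1-y^2h_3+y^4h_5-\cdots,\qquad y=(q-1)^{-1/2}.
\end{equation}
First, $Q$ fixes the load, so it preserves the power balance. Second, it preserves means and does not increase variances, so it cannot raise a quadratic cost. Finally, it turns a bound on $\|h\|_p$ into a bound on $\|Qh\|_q$ at a loss of only about $\sqrt q$. The oscillating terms are essential to this last step. Keeping only the affine part $h_0+h_1$ loses $\sqrt q$ twice, once because the fleet's flows are rare and once because affine flows have Gaussian peaks.

\subsection{Comparison at equal size}
Let $J^0=J(\mathbf d)$ be the cost of serving every load locally.
\begin{corollary}\label{co:equal}
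In the setting of Theorem~\ref{th:ctrl}, there are stationary units and controllable lines of size at most $(S,U,W)$ that save at least $(J^0-J)/\alpha$ relative to $J^0$, with overload probability at most $\delta$.
\end{corollary}

\section{AC Wires}\label{sec:ac}
\subsection{Replacement of mobile storage}
The flows in Theorem~\ref{th:ctrl} need not obey the voltage law. The next result bounds the cost of imposing it.

\begin{theorem}[Replacement with AC lines]\label{th:ac}
Let the load be time-stationary and Gaussian, and let $D$ have doubling dimension $\nu$. For $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, every mobile system has an $(\alpha,\varepsilon,\delta)$-replacement with AC lines and an affine dispatch policy, where
\[
\alpha\le C\sqrt{\big(\nu+\ln\ln N+\ln(1/\varepsilon)\big)\ln(N/\delta)} .
\]
\end{theorem}

For $\nu=O(1)$, $\varepsilon=1/\ln N$ and $\delta=1/N$, the factor is $O(\sqrt{\log N\log\log N})$. Thus on an ordinary map the loop externality adds little to the worst-case value of mobility, provided that the planner chooses the susceptances. In our construction each susceptance is proportional to the rating of the line divided by its length, as it is for a bundle of identical circuits.

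\subsection{Design of the replacement}
For a parameter $L$ specified below, consider the convex program
\begin{equation}\label{eq:design}
\min\ J(\mathbf g)\quad\text{over affine plans with}\quad\sum_ew_e\|f_e\|_2\le6LT .
\end{equation}
It involves the load only through its mean and covariance, and the fleet only through $S$, $U$ and $W$. Its multipliers at the bus nodes are locational marginal prices (LMPs). They are Gaussian, and their differences across edges are bounded in mean square. A fleet could still profit from the rare occasions on which a difference is large. The next lemma removes these occasions while hardly changing the prices. For a function $\lambda$ on the nodes, let $\nabla_e\lambda$ be its value at the head of $e$ minus its value at the tail.

\begin{lemma}[Price truncation]\label{le:trunc}
Let the load be Gaussian and $\varepsilon\in(0,\frac12]$. There is a number $0<L\le C\sqrt{\nu+\ln\ln N+\ln(1/\varepsilon)}$, depending only on $\nu$, $N$ and $\varepsilon$, with the following property. Suppose $\mu\ge0$ and the prices $\lambda_v\in\mathcal A$ satisfy $\|\nabla_e\lambda\|_2\le\mu w_e$ on every edge. Then there are random prices $\varphi_v$ such that, for all edges $e$ and nodes $v$,
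\[
|\nabla_e\varphi|\le L\mu w_e\ \text{ a.s.},\qquad
\|\nabla_e\varphi-\nabla_e\lambda\|_2\le\varepsilon\mu w_e,\qquad
\|\varphi_v-\lambda_v\|_2\le\varepsilon\|\lambda_v\|_2 .
\]
\end{lemma}

The truncated prices certify that every mobile system of size $(S,U,W)$ costs at least $1-\varepsilon^2$ times the value of \eqref{eq:design}. Lemma~\ref{le:build}(b) then turns the solution of \eqref{eq:design} into an AC network.

\subsection{Non-Gaussian loads}
\begin{theorem}[Replacement under a moment condition]\label{th:moment}
Let the load be time-stationary, and suppose that for some $q\ge2$ we have $\|Z\|_q\le\Lambda\|Z\|_2$ for all $Z\in\mathcal A$. For $\delta\in(0,1)$, every mobile system has an $(\alpha,0,\delta)$-replacement with AC lines, where $\alpha=2\Lambda^2(N^4/\delta)^{1/q}$.
\end{theorem}

Log-concave loads satisfy this condition with $\Lambda=O(q)$, which gives $\alpha=O(\log^2(N/\delta))$. Gaussian loads satisfy it with $\Lambda=1+\sqrt q$, which gives $\alpha=O(\log(N/\delta))$ with no increase in cost. A polynomial advantage for mobility therefore requires some linear statistic of the load to have heavy tails.

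\section{Illustrations}\label{sec:ill}
In the three examples below, $C_i(g)=g^2$, the mobile units are rapid, and the mobile system has no lines.

\subsection{Example 1: a travelling disturbance}
Place an odd number $n$ of buses on a ring road with unit spacing. Let $T=2n$, and let $\tau$ be uniform on $\Z_T$. In period $t$, bus $t+\tau\pmod n$ has load $(-1)^{t+\tau}$ and the other buses have none. One unit of capacity $1$ follows the disturbance, so $S=U=W=1$ and $J=0$.

A replacement must also generate nothing. At each bus, the storage power rating plus the incident line ratings is then at least $1$. Summing over buses gives $\alpha\ge n/3$. This load is time-stationary, so Assumption~\ref{as:stat} alone cannot give a logarithmic bound.

\subsection{Example 2: pooling of independent peaks}
Let $n=T$ be even, let all distances between distinct buses be $1$, and let $d_i(t)=\omega_i(t-1)-\omega_i(t)$ with independent standard Gaussian $\omega_i(t)$. A fleet of $12n$ units of capacity $1$ serves this load at a cost that tends to zero. Fixed equipment must cover the peak at every bus. For large $n$, every $(\alpha,1,\frac14)$-replacement has $\alpha\ge(\sqrt{\ln n}-2)/36$, even with controllable lines. Hence Theorem~\ref{th:ctrl} is sharp in order, and it remains so if the fleet is charged for its peak haulage.

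\subsection{Example 3: the loop externality}
Now spread the buses over a sphere, and let one hemisphere supply the other along a slowly changing random axis. Trucks can drive parallel to the current axis. AC flows depend linearly on the injections, and this forces them onto longer routes.

\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $C$ such that the following holds for all integers $\nu\ge1$ and $B\ge(C\nu)^{C\nu}$. There are $n\le(3\sqrt\nu)^\nu$ buses in the Euclidean space $\R^\nu$, a time-stationary Gaussian load with $T=2B^2$, and a mobile system, for which every $(\alpha,1,\frac14)$-replacement with AC lines has
\[
\alpha\ge\tfrac1{60}\sqrt{\nu\ln N}.
\]
For $\nu=1$ there are two buses, and the bound also holds for controllable lines.
\end{theorem}

Subsets of $\R^\nu$ have doubling dimension $O(\nu)$. The bound therefore matches Theorem~\ref{th:ac}, taken with $\varepsilon=1/\ln N$ and $\delta=1/N$, whenever $\nu\ge\ln\ln N$.

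\begin{remark}[Existing lines]\label{re:exist}
The term $\sum_eD_e\bar f_e$ cannot be dropped from $W$, even for Gaussian loads. A fleet that handles only the rare overloads of an existing line can be polynomially smaller than the fixed equipment that would have to be added in its place. Appendix~\ref{ap:ill} gives an instance.
\end{remark}

\section{Conclusion}\label{sec:concl}
In our dispatch model with time-stationary Gaussian loads, the largest factor by which mobility can shrink a system of storage and controllable wires is of order $\sqrt{\log N}$. For AC wires, with a small allowance in generation cost, the order is $\sqrt{\nu\log N}$ up to an additive $\log\log N$ in the dimension. These are scaling laws, and we have not optimized their constants. Much larger gains remain possible against heavy-tailed loads, or when a small fleet relieves an existing grid. It is open whether the $\log\log N$ term is needed in the plane, and how the comparison changes with losses or without foresight.

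\appendices
\section{Proofs for Section~\ref{sec:repl}}
\subsection*{Proof for Proposition~\ref{pr:tree}}
Give the stationary unit the state of charge $\sum_ks_k(t)$, which respects its ratings. The injections then change by a transfer of $u_k(t)$ from $i_k(t)$ to $r$, for each $k$.

Let $v$ be the potential of a unit current between the ends of line $e$. By symmetry of the network Laplacian, a unit transfer from $i$ to $r$ puts the flow $b_e(v_i-v_r)$ on $e$. By the maximum principle, $|v_i-v_r|$ is at most the effective resistance between the ends of $e$. The flow on $e$ therefore changes by at most $\pi_e\sum_k|u_k(t)|\le\pi_eU$.

The same bound on shift factors shows that the LMPs of \cite{agwan} satisfy $|\lambda_i(t)-\lambda_r(t)|\le\sum_e\pi_e\beta_e(t)$. Here $\beta_e(t)$ is the total multiplier of line $e$, and $\mathsf{MV}^{\rm w}_e=\sum_t\beta_e(t)$. By \cite[Theorem~1]{agwan}, $\mathsf{MV}^{\rm ms}_k$ is the sum of the positive price increments along the route, with the price after the last period set to zero. This equals the maximum of $-\sum_t\lambda_{i_k(t)}(t)u(t)$ over schedules of an initially empty unit of capacity $1$. The same holds for $\mathsf{MV}^{\rm ss}_r$ with the prices $\lambda_r(t)$. Since $|u(t)|\le1$, the inequality follows. \hfill$\square$

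\subsection*{Proof for Lemma~\ref{le:plan}}
Fix the load, a unit $k$, and a level $x$ with $\min_ts_k(t)\le x<\max_ts_k(t)$. The set $\{t:s_k(t)>x\}$ is a union of maximal cyclic intervals $\{a,\dots,b-1\}$. To each interval attach the following path. It starts at the bus node $(i_k(a),a)$ and takes a wire edge to $(i_k(b),a)$, unless these nodes coincide. It then enters the battery there, follows storage edges to period $b$, and exits at the bus node $(i_k(b),b)$. Integrate the unit flows along these paths over $x$.

An interval has $a=t$ exactly when $s_k(t-1)\le x<s_k(t)$. It has $b=t$ exactly when $s_k(t)\le x<s_k(t-1)$. So the resulting flow has net outflow $u_k(t)$ at the bus node $(i_k(t),t)$, and zero elsewhere. Sum over $k$ and add the line flows of the mobile system. By \eqref{eq:bal} this is a plan with the original generation.

In period $t$, unit $k$ contributes at most $|u_k(t)|\le\bar u_k$ to converter edges and at most $\bar s_k$ to storage edges. By the triangle inequality, the wire edge of a path has length at most $\sum_{t=a}^{b-1}D_{i_k(t)i_k(t+1)}$. The length-weighted flow on all wire edges is thus at most $T(\sum_eD_e\bar f_e+Y)$. This proves the first bound in \eqref{eq:foot}.

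For the second, put $X_e=w_e|\hat f_e|$. H\"older's inequality and $1<p\le2$ give
\[
\sum_{e\in\mathcal E}\|X_e\|_p\le N^{2/q}\Big(\E\sum_{e\in\mathcal E}X_e^p\Big)^{1/p}\le N^{2/q}\Big\|\sum_{e\in\mathcal E}X_e\Big\|_p\le N^{2/q}T. \tag*{$\square$}
\]

\subsection*{Proof for Lemma~\ref{le:build}}
We first make the plan invariant in time. Let $\mathbf d^\tau$ be the load with entries $d_i(t+\tau)$. For each $\tau$, form a new plan whose period-$t$ decisions at the load $\mathbf d$ are the original period-$(t-\tau)$ decisions at $\mathbf d^\tau$. By Assumption~\ref{as:stat} this is a plan with the same cost. Average these $T$ plans, which by convexity does not raise the cost.

In the averaged plan, the period-$t$ decisions at $\mathbf d$ are the period-$0$ decisions at $\mathbf d^t$. Call the $T$ time copies of an edge a \emph{device}. The flow through a device now has the same law in every period. Its $L_q$ and $L_2$ norms are at most the time averages of the original norms. Averaging also keeps affine plans affine.

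(a) For each class, the sum of $w_e\|f_e\|_q$ over its devices is now at most $A$. Put $r_e=(N^2/\delta)^{1/q}\|f_e\|_q$. By Markov's inequality and a union bound, $|f_e|\le r_e$ holds on all edges with probability at least $1-\delta$. Use $r_e$ as the rating of each line and as the power rating of each converter. At each bus, take the storage device $e$ and install energy capacity $2r_e$, with state of charge $r_e+f_e$. Flow conservation gives \eqref{eq:bal}, and the definition of the weights gives the three size bounds.

(b) After averaging, consider all affine wire flows in period $0$ that have the same net outflows as the present ones. Choose one that minimizes $\sum_{i<j}D_{ij}\|f_{ij}\|_2$. This is a finite-dimensional convex problem with linear constraints. It therefore has multipliers $\theta_i\in\mathcal A$ such that $\theta_i-\theta_j$ is a subgradient of $D_{ij}\|\cdot\|_2$ at $f_{ij}$. Hence
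\[
f_{ij}=b_{ij}(\theta_i-\theta_j),\qquad b_{ij}=\|f_{ij}\|_2/D_{ij},
\]
which also holds when $f_{ij}=0$. In period $t$, use these flows and angles evaluated at $\mathbf d^t$. The lines are then AC, and for each class the sum of $w_e\|f_e\|_q$ over its devices is at most $\Lambda A$. Choose the ratings as in (a). \hfill$\square$

\section{Proofs for Section~\ref{sec:ctrl}}
\subsection*{Proof for Theorem~\ref{th:ctrl}}
Choose a standard Gaussian vector $\xi$ such that $\mathbf d$ and $\xi$ are affine functions of each other. Every square-integrable $h(\xi)$ has an orthogonal Hermite expansion $h=\sum_{j\ge0}h_j$. In it, $h_0=\E h$, and $h_0+h_1$ is the projection of $h$ onto $\mathcal A$.

Beckner's inequality \cite{beckner}, which holds in every dimension by the product lemma of that paper, states the following. If $1<p\le2$, $1/p+1/q=1$ and $y=\sqrt{p-1}=(q-1)^{-1/2}$, then
\[
\Big\|\sum_{j\ge0}(\mathrm iy)^jh_j\Big\|_q\le\|h\|_p,\qquad \mathrm i=\sqrt{-1}.
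\]
For real $h$, the operator in \eqref{eq:Q} is $Qh=h_0+y^{-1}\operatorname{Im}\sum_j(\mathrm iy)^jh_j$. Consequently
\begin{equation}\label{eq:Qbound}
\|Qh\|_q\le\big(1+\sqrt{q-1}\big)\|h\|_p .
\end{equation}

Apply $Q$ to every entry of the plan $(\hat{\mathbf g},\hat{\mathbf f})$ of Lemma~\ref{le:plan}. The conservation equations are linear with constant coefficients, and $Qd_i(t)=d_i(t)$. So $(Q\hat{\mathbf g},Q\hat{\mathbf f})$ is a plan. Since $y\le1$, orthogonality shows that $Q$ preserves means and does not increase variances. Each $C_i$ is a convex quadratic, so $J(Q\hat{\mathbf g})\le J$.

By \eqref{eq:foot} and \eqref{eq:Qbound}, Lemma~\ref{le:build}(a) applies with $A=(1+\sqrt q)N^{2/q}$. It gives the factor $2(1+\sqrt q)(N^4/\delta)^{1/q}$. Take $q=2\ln(N^4/\delta)$, so that $(N^4/\delta)^{1/q}=\exp(1/2)<2$. \hfill$\square$

\subsection*{Proof for Corollary~\ref{co:equal}}
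Divide all ratings, flows and states of charge of the replacement by $\alpha$. Its generation $\mathbf g$ becomes $\mathbf d+(\mathbf g-\mathbf d)/\alpha$. By convexity the cost is at most $J^0-(J^0-J)/\alpha$. The overload event is unchanged. \hfill$\square$

\section{Proofs for Section~\ref{sec:ac}}
\begin{lemma}[Hubs]\label{le:hub}
Let $D$ be a metric of doubling dimension at most $\nu$ on $n\ge2$ points. There are sets $\mathcal H(a)\ni a$ of size at most $4\cdot8^\nu\log_2n$ such that any two points $a,b$ have a common hub $z\in\mathcal H(a)\cap\mathcal H(b)$ with $D_{az}+D_{zb}\le9D_{ab}$.
\end{lemma}

\begin{IEEEproof}
For very negative $j$, let $X_j$ be the whole space. Let $X_{j+1}$ be a maximal subset of $X_j$ with pairwise distances greater than $2^{j+1}$. Attach each point of $X_j$ to a nearest point of $X_{j+1}$. Every point is then within $2^{j+1}$ of its ancestor in $X_j$. Points with the same ancestor form a level-$j$ \emph{cluster}, of diameter at most $2^{j+2}$.

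A singleton cluster is its own \emph{leader}, and any other cluster inherits the leader of a largest subcluster one level below. Whenever the leader of a point's cluster changes, the cluster at least doubles in size. So each point has at most $1+\log_2n$ leaders over all levels.

Write $\mathcal B(a,r)$ for a closed ball. Call $j$ \emph{active} for $a$ if $\mathcal B(a,2^{j+2})$ has at least twice as many points as $\mathcal B(a,2^{j-1})$. The product of these ratios over all $j$ is $n^3$, so at most $3\log_2n$ levels are active.

Let $\mathcal H(a)$ contain all leaders of $a$. For each active $j$, add the level-$j$ leaders of all points in $\mathcal B(a,2^{j+1})$. The ancestors of those points lie in $\mathcal B(a,2^{j+2})$. This ball is covered by at most $8^\nu$ balls of radius $2^{j-1}$, each containing at most one point of $X_j$. The size bound follows.

If $a=b$, take $z=a$. Otherwise choose $j$ with $2^j<D_{ab}\le2^{j+1}$. The balls of radius $2^{j-1}$ around $a$ and $b$ are disjoint, and both lie within distance $2^{j+2}$ of each center. Hence $j$ is active for the center of the smaller ball, say $a$. The level-$j$ leader $z$ of $b$ is then a common hub, with $D_{bz}\le4D_{ab}$ and $D_{az}\le5D_{ab}$.
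\end{IEEEproof}

\subsection*{Proof for Lemma~\ref{le:trunc}}
If $\mu=0$, take $\varphi=\lambda$. Otherwise let $\rho$ be the shortest-path metric of the undirected time-extended graph with edge lengths $\mu w_e$. Then $\|\lambda_v-\lambda_{v'}\|_2\le\rho(v,v')$ for all nodes $v,v'$.

\emph{Step 1: hubs in the time-extended graph.} Apply Lemma~\ref{le:hub} to $D$, and also to the cyclic distance $|t-t'|$ on $\Z_T$, which has doubling dimension at most $2$. The hubs of a node over $(i,t)$ are all nodes over $\mathcal H(i)\times\mathcal H(t)$. Their number is at most $h=C8^\nu(\ln N)^2$. We claim that any two nodes $v,v'$ have a common hub $x$ with
\begin{equation}\label{eq:hub}
\rho(v,x)+\rho(x,v')\le9\rho(v,v').
\end{equation}
Let $v$ and $v'$ lie over $(i,t)$ and $(j,t')$. Let $z$ and $\tau$ be the common hubs of $i,j$ and of $t,t'$ given by Lemma~\ref{le:hub}. Every path from $v$ to $v'$ has length at least $\ell=\mu D_{ij}/W+\mu|t-t'|/S$. There are three cases.
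\begin{itemize}
\item If both are bus nodes and $t=t'$, take the bus node $(z,t)$. The left side of \eqref{eq:hub} is at most $9\ell$.
\item If both are battery nodes and $i=j$, take the battery node $(i,\tau)$. The same bound holds.
\item Otherwise every path uses a converter edge, so $\rho(v,v')\ge\ell+\mu/U$. Take the bus node $(z,\tau)$. It can be reached from each of $v,v'$ using at most two converter edges, and the left side of \eqref{eq:hub} is at most $9\ell+4\mu/U$.
\end{itemize}

\emph{Step 2: truncation.} Fix $\zeta\ge1$ and put $L=9\zeta$. Call $v$ \emph{good} if $|\lambda_v|\le\zeta\|\lambda_v\|_2$ and $|\lambda_v-\lambda_x|\le\zeta\rho(v,x)$ for every hub $x$ of $v$. A Gaussian variable $Z$ with any mean satisfies $\Pr(|Z|>\zeta\|Z\|_2)\le2\exp(-(\zeta-1)^2/2)$. Each node therefore fails to be good with probability at most
\[
\eta=2(h+1)\exp\big(-(\zeta-1)^2/2\big).
\]
By \eqref{eq:hub}, $\lambda$ is $L$-Lipschitz with respect to $\rho$ on the good nodes. Define
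\[
\psi_v=\min_{v'\text{ good}}\big(\lambda_{v'}+L\rho(v,v')\big),
\]
with $\psi=0$ if no node is good. Let $\varphi_v$ be the point of $[-L\|\lambda_v\|_2,\,L\|\lambda_v\|_2]$ nearest to $\psi_v$. Both $\psi$ and $v\mapsto L\|\lambda_v\|_2$ are $L$-Lipschitz, and hence so is $\varphi$. This is the first assertion. Moreover, $\varphi=\lambda$ on the good nodes.

\emph{Step 3: errors.} Let $(Z,Z',\sigma)$ be either $(\nabla_e\lambda,\nabla_e\varphi,\mu w_e)$ or $(\lambda_v,\varphi_v,\|\lambda_v\|_2)$. In both cases $|Z'|\le L\sigma$ and $\Pr(Z'\ne Z)\le2\eta$. Since $Z$ is Gaussian, $\|Z\|_4\le2\sigma$. H\"older's inequality gives
\[
\|Z'-Z\|_2\le\|Z'-Z\|_4\,(2\eta)^{1/4}\le(9\zeta+2)(2\eta)^{1/4}\sigma .
\]
This is at most $\varepsilon\sigma$ when $\zeta=C\sqrt{\ln(h/\varepsilon)}$ with $C$ large enough. \hfill$\square$

\subsection*{Proof for Theorem~\ref{th:ac}}
Take $L$ from Lemma~\ref{le:trunc}. The feasible set of \eqref{eq:design} is compact, and $(\mathbf d,\mathbf 0)$ is strictly feasible. So there are a minimizer $(\mathbf g,\mathbf f)$ and multipliers $\mu\ge0$ and $\lambda_v\in\mathcal A$ satisfying the KKT conditions. These say that $\lambda_v=C_i'(g_v)$ at each bus node $v=(i,t)$, and that
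\begin{equation}\label{eq:kkt}
\|\nabla_e\lambda\|_2\le\mu w_e,\qquad
\E[f_e\nabla_e\lambda]=\mu w_e\|f_e\|_2,\qquad
\mu\sum_ew_e\|f_e\|_2=6LT\mu .
\end{equation}
Let $\varphi$ be given by Lemma~\ref{le:trunc}, and let $(\hat{\mathbf g},\hat{\mathbf f})$ be the plan of Lemma~\ref{le:plan}. Write $c_i>0$ for the leading coefficient of $C_i$. At a bus node $v=(i,t)$,
\begin{equation}\label{eq:quad}
\begin{aligned}
C_i(\hat g_v)&=C_i(g_v)+\lambda_v(\hat g_v-g_v)+c_i(\hat g_v-g_v)^2\\
&\ge C_i(g_v)+\varphi_v(\hat g_v-g_v)-\frac{(\varphi_v-\lambda_v)^2}{4c_i}.
\end{aligned}
\end{equation}
We have $C_i(g_v)-\lambda_v^2/(4c_i)=\min C_i\ge0$. By Lemma~\ref{le:trunc}, the subtracted term in \eqref{eq:quad} therefore has expectation at most $\varepsilon^2\,\E C_i(g_v)$.

Both pairs are plans for the same load, so summation by parts gives
\[
\sum_{v\text{ bus}}\varphi_v(\hat g_v-g_v)=\sum_e(f_e-\hat f_e)\nabla_e\varphi .
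\]
By \eqref{eq:kkt}, Lemma~\ref{le:trunc} and the first bound in \eqref{eq:foot},
\[
\E\sum_ef_e\nabla_e\varphi\ge(1-\varepsilon)\,6LT\mu\ge3LT\mu,\qquad
\E\sum_e\hat f_e\nabla_e\varphi\le L\mu\,\E\sum_ew_e|\hat f_e|\le3LT\mu .
\]
Summing \eqref{eq:quad} and taking expectations now yields $J\ge(1-\varepsilon^2)J(\mathbf g)$. Since $\varepsilon\le\frac12$, this implies $J(\mathbf g)\le(1+\varepsilon)J$. Finally, apply Lemma~\ref{le:build}(b) with $A=6L$, $q=2\ln(N^2/\delta)$ and $\Lambda=1+\sqrt q$. \hfill$\square$

\subsection*{Proof for Theorem~\ref{th:moment}}
Let $\Pi$ be the orthogonal projection of $L_2$ onto $\mathcal A$. It fixes the load, preserves means and does not increase variances. So $(\Pi\hat{\mathbf g},\Pi\hat{\mathbf f})$ is an affine plan of cost at most $J$. For $h\in L_2$ and $p=q/(q-1)$,
\[
\|\Pi h\|_2^2=\E[h\,\Pi h]\le\|h\|_p\|\Pi h\|_q\le\Lambda\|h\|_p\|\Pi h\|_2 .
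\]
Thus $\|\Pi h\|_2\le\Lambda\|h\|_p$. By \eqref{eq:foot}, Lemma~\ref{le:build}(b) applies with $A=\Lambda N^{2/q}$. \hfill$\square$

\section{Proofs for Section~\ref{sec:ill}}\label{ap:ill}
In both constructions below, $J\le\frac12$. An $(\alpha,1,\frac14)$-replacement then has cost at most $1$. By Markov's inequality, the event
\[
\mathcal G=\Big\{\text{no rating is exceeded and }\sum_{i,t}g_i(t)^2\le4\Big\}
\]
has probability at least $\frac12$.

\subsection*{Details for Example 2}
For each parity of $t$, keep $3n$ normally empty and $3n$ normally full units. If $\sum_i|\omega_i(t)|\le2n$, park $\lceil|\omega_i(t)|\rceil$ units of the appropriate kind at bus $i$ during periods $t$ and $t+1$. Together they charge by $\omega_i(t)$ and then by $-\omega_i(t)$. Otherwise let the generators absorb these two terms. By Gaussian concentration, this happens with probability at most $\exp(-n/2)$. So $J\to0$, while $S=U=12n$ and the haulage is at most $12n$ in every period.

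In a replacement, let $\chi_i$ be the storage power rating at bus $i$ plus the incident line ratings. On $\mathcal G$ we have $\max_t|d_i(t)|\le\chi_i+2$. The loads $d_i(2),d_i(4),\dots,d_i(T)$ are independent with variance $2$, so this maximum exceeds $\sqrt{\ln n}$ with probability tending to $1$. For large $n$ it follows that $n(\sqrt{\ln n}-2)\le\sum_i\chi_i\le\alpha(U+2W)\le36n\alpha$. \hfill$\square$

\subsection*{Proof for Theorem~\ref{th:lower}}
\emph{The instance.} Let $z$ be uniform on the sphere of radius $\sqrt\nu$ in $\R^\nu$, so that $\E zz^\top=I$. Place the buses at a maximal $1$-separated subset $z_1,\dots,z_n$ of the sphere. Comparing volumes gives $n\le(1+2\sqrt\nu)^\nu$. Let $\iota(z)$ be a bus nearest to $z$, so that $|z-z_{\iota(z)}|\le1$. Put $a_i=\E[z\,\mathbf 1\{\iota(z)=i\}]$. Then
\begin{equation}\label{eq:trace}
\sum_ia_i=0,\qquad\sum_i\langle z_i,a_i\rangle=\nu-\tfrac12\E|z-z_{\iota(z)}|^2\ge\frac\nu2 .
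\end{equation}
Let $\omega(t)$, $t\in\Z_T$, be independent standard Gaussian vectors in $\R^\nu$, and define
\[
\xi(t)=B^{-1/2}\sum_{l=0}^{B-1}\omega(t-l),\qquad d_i(t)=-\langle a_i,\xi(t)\rangle .
\]
Each numerical inequality below that needs $B$ to be large holds for $B\ge(C\nu)^{C\nu}$. In particular, $\sqrt B\ge80n^4$ and $N\le B^3$.

\emph{The fleet.} For a fixed $\xi\ne0$, let $z'$ be the reflection of $z$ in the hyperplane orthogonal to $\xi$. Define the transfers
\[
x_{ij}(\xi)=\E\big[\langle\xi,z\rangle_+\,\mathbf 1\{\iota(z)=i,\ \iota(z')=j\}\big].
\]
Reflection preserves the law of $z$, so $\sum_j(x_{ij}-x_{ji})=\langle a_i,\xi\rangle$. These transfers therefore serve the load. They satisfy $\sum_{i,j}x_{ij}\le|\xi|/2$ and
\[
\sum_{i,j}D_{ij}x_{ij}\le\E\Big[\langle\xi,z\rangle_+\Big(\frac{2\langle\xi,z\rangle}{|\xi|}+2\Big)\Big]\le2|\xi| .
\]

Use units of capacity $\bar s=n^{-2}$, arranged in \emph{shuttles}. A shuttle for $(i,j)$ consists of an empty unit at $i$ and a full unit at $j$. To transfer $x\le\bar s$ in period $t$, the first unit charges $x$ and the second discharges $x$. The first then drives to $j$, refills the second in period $t+1$ with zero net injection, and drives back.

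Keep $\lceil B^{1/4}/\bar s\rceil$ shuttles for each ordered pair of distinct buses and each parity of $t$. If $|\xi(t)|\le B^{1/4}$, use $\lceil x_{ij}(\xi(t))/\bar s\rceil$ of them. Otherwise serve the load of period $t$ by local generation. Since $D_{ij}\le2\sqrt\nu$, the transfers of period $t$ add at most $4|\xi(t)|+4\sqrt\nu$ to $TY$. Also $\sum_i|d_i(t)|\le|\xi(t)|$. Therefore
\[
W\le8\sqrt\nu,\qquad S\le8n^2B^{1/4},\qquad
J\le T\,\E\big[|\xi(0)|^2\,\mathbf 1\{|\xi(0)|>B^{1/4}\}\big]\le\tfrac12 ,
\]
where the last step uses the Gaussian tail bound.

\emph{The replacement.} If $\alpha>B^{1/4}$, the claimed bound holds. We may thus assume that the stationary units have total energy capacity at most $8n^2\sqrt B$.

We may also assume that the lines of positive susceptance form a connected network. If they do not, join the components by bridges, and shift the angles on each component so that the bridges carry no flow. Fix a reference bus. The flow on line $e$ is then $\sum_iH_{ei}p_i(t)$, where $p_i(t)$ is the net injection and the shift factors satisfy $|H_{ei}|\le1$.

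Put $v_e=\sum_iH_{ei}a_i\in\R^\nu$. Since $\sum_ia_i=0$, these vectors form a flow with net outflow $a_i$ at bus $i$. By \eqref{eq:trace},
\begin{equation}\label{eq:len}
\sum_eD_e|v_e|\ge\sum_{e=(i,j)}\langle z_i-z_j,v_e\rangle=\sum_i\langle z_i,a_i\rangle\ge\frac\nu2 .
\end{equation}

For $r=0,\dots,B-1$, let $\bar\xi_r$ be the average of $\xi(t)$ over the window $2rB\le t<2rB+B$. These averages depend on disjoint sets of the vectors $\omega(t)$, so they are independent. Each has covariance $\frac{2B^2+1}{3B^2}I\succeq\frac23I$.

On $\mathcal G$, the average injection vector over window $r$ differs from $(\langle a_i,\bar\xi_r\rangle)_i$ only through generation and net charging. In $\ell_1$ norm the difference is at most $(2\sqrt{nB}+8n^2\sqrt B)/B\le10n^2/\sqrt B$. Hence, on $\mathcal G$,
\[
\bar f_e\ge\max_r|\langle v_e,\bar\xi_r\rangle|-10n^2/\sqrt B .
\]
For large $B$, the maximum of $B$ independent standard Gaussians exceeds $\sqrt{1.5\ln B}$ with probability greater than $\frac12$. So for each $e$, the event $\max_r|\langle v_e,\bar\xi_r\rangle|\ge|v_e|\sqrt{\ln B}$ intersects $\mathcal G$ with positive probability. As $\bar f_e$ is not random,
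\begin{equation}\label{eq:rating}
\bar f_e\ge|v_e|\sqrt{\ln B}-10n^2/\sqrt B .
\end{equation}
Multiply by $D_e\le2\sqrt\nu$, sum over the lines, and use \eqref{eq:len}:
\[
8\alpha\sqrt\nu\ge\sum_eD_e\bar f_e\ge\frac\nu2\sqrt{\ln B}-\frac{20n^4\sqrt\nu}{\sqrt B}\ge\frac\nu4\sqrt{\ln B}.
\]
Thus $\alpha\ge\sqrt{\nu\ln B}/32\ge\sqrt{\nu\ln N}/60$. For $\nu=1$ the sphere consists of two points, and a single controllable line is also AC. \hfill$\square$

\subsection*{Details for Remark~\ref{re:exist}}
Take $\nu=1$ above, so that $|v_e|=\frac12$. Give the mobile system a line rated $\frac14\sqrt{\ln B}$, and let the shuttles carry only the excess over this rating. They then move only when $|\xi(t)|>\frac12\sqrt{\ln B}$, which has probability at most $2B^{-1/8}$. H\"older's inequality gives $\|Y\|_2=O(B^{-1/32})$.

By \eqref{eq:rating}, a static system with cost at most $2J$ and overload probability at most $\frac14$ must do one of two things. It must either have energy capacity above $B^{1/4}S$, or add a rating of order $\sqrt{\ln B}$ to the line. In both cases the added equipment exceeds the fleet by a factor $N^{\Omega(1)}$. \hfill$\square$

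\end{document}
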